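# Cross-Validating the Response Bandwidth of a Conditional Quantile Estimator for Random Fields: When Asymptotic Normality Survives

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the double-kernel estimate of a conditional quantile for stationary, polynomially α-mixing random fields with a bounded covariate, under the usual local regularity and local dependence conditions. The covariate bandwidth is deterministic and undersmooths. The response bandwidth minimizes a least squares cross-validation criterion in which each site is weighted by a power $\lambda\ge0$ of the estimated design density. We prove that the usual normal limit holds for all such fields whose conditional density at the target point is $\gamma$-Hölder if and only if $\lambda=1$, the covariate kernel is positive definite, and $\gamma>1/2$. When either of the first two conditions fails, no rate of convergence can be guaranteed, even for independent data whose law is infinitely smooth near the target point.

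## 1. Introduction

This paper concerns the choice of the second bandwidth in double-kernel estimation of conditional quantiles from spatial data. The estimate smooths the covariate with a kernel $K_1$ and a bandwidth $h_1$, and the response with a kernel $K$ and a bandwidth $h_2$; see Yu and Jones [2]. Ould Abdi, Dabo-Niang, Diop, and Ould Abdi [1] obtained its asymptotic normality for α-mixing random fields when both bandwidths are deterministic. In their simulations they also use a two-step rule, in which $h_1$ is fixed first and $h_2$ is then found by cross-validating the conditional distribution function. The theory of this choice is left open in [1, Remark 5.2].

Without covariates, the optimal bandwidth for $m$ independent observations from a smooth law has order $m^{-1/3}$ (Azzalini [3]). Bowman et al. [4] introduced the least squares cross-validation criterion for that problem. Giné and Nickl [5] and Chacón and Rodríguez-Casal [6] give further results on data-driven bandwidths. With covariates, Hansen [7] studied the joint effect of the two bandwidths and proposed a plug-in rule. The closest work is that of Li et al. [8], who cross-validate all bandwidths jointly, for independent data and a model that is smooth over the region entering the criterion. In [1], by contrast, the data are dependent and the Hölder condition is imposed only near the target point $x$.

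We determine how far the theorem of [1] extends to the two-step rule when the covariate is bounded and $h_1$ is deterministic and undersmooths. We weight the sites in the criterion by a power $\lambda\ge0$ of the estimated design density, so that $\lambda=0$ is ordinary cross-validation. Under the assumptions of Section 3 there are two cases.

1. If $\lambda=1$ and $K_1$ has a nonnegative Fourier transform, the selected $h_2$ obeys a bound that holds for every data set. Asymptotic normality follows when the conditional density at $x$ has Hölder exponent $\gamma>1/2$, and it can fail when $\gamma=1/2$.
2. Otherwise, the error can exceed any prescribed null sequence along a subsequence, although the data are independent and the model is infinitely smooth near $x$. This case includes ordinary cross-validation with any of the kernels considered. It also includes every kernel $K_1$ allowed by the hypotheses of [1], whatever $\lambda$.

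In the second case, roughness away from $x$ causes oversmoothing. Apart from a small leave-one-out correction, the covariate smoother in the first case is self-adjoint for the weights of the criterion and has its spectrum in $[0,1]$. In the second case it amplifies or reverses certain patterns, and cross-validation enlarges $h_2$ to damp them. The same spectral conditions appear in the admissibility theorems of Cohen [9] and Cline [10]. Superposing perturbations to obtain slow rates is a classical device; see Devroye [11]. Our mixing rate is the one used by El Machkouri [12] for density estimates, and the underlying central limit theorem is proved by the method of Tikhomirov [13] and Bolthausen [14]. We claim no novelty for that step.

Section 2 defines the estimate and Section 3 lists the assumptions. The main results are in Section 4. Section 5 gives an application to prediction, and the lemmas are proved in the Appendix.

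## 2. Cross-Validated Conditional Quantile Estimator

Let $Z_{\mathbf i}=(X_{\mathbf i},Y_{\mathbf i})$, $\mathbf i\in\mathbb Z^N$, be a strictly stationary field in $\mathbb R^d\times\mathbb R$, with the marginal law of $(X,Y)$. It is observed on a rectangle $\mathcal I_{\mathbf n}$ of $\hat{\mathbf n}$ sites. Limits are taken along a fixed sequence of rectangles with $\hat{\mathbf n}\to\infty$, and we put
$$m=\hat{\mathbf n}h_1^d .$$
Write $F^u$ and $f^u$ for the conditional distribution function and density of $Y$ given $X=u$. Fix $x\in\mathbb R^d$ and $\alpha\in(0,1)$, and let $q$ solve $F^x(q)=\alpha$.

For $h\ge0$, set $T_hG(y)=\int G(y-ht)K(t)\,dt$. With $G_{\mathbf i}(y)=\mathbb 1\{Y_{\mathbf i}\le y\}$ and $K_{\mathbf i}=K_1((x-X_{\mathbf i})/h_1)$, define
$$\widetilde F^x=\frac{\sum K_{\mathbf i}G_{\mathbf i}}{\sum K_{\mathbf i}},\qquad \hat q(h)=\inf\{y:T_h\widetilde F^x(y)\ge\alpha\},\tag{2.1}$$
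and $\hat q(h)=0$ if the denominator vanishes. Then $\hat q(h_2)$ is the estimate of [1].

For $\mathbf i\ne\mathbf j$, let $K_{\mathbf{ij}}=K_1((X_{\mathbf i}-X_{\mathbf j})/h_1)$, and let $K_{\mathbf{ii}}=0$. Given $\lambda\ge0$, put
$$D_{\mathbf i}=\sum_{\mathbf j}K_{\mathbf{ij}},\qquad W_{\mathbf{ij}}=\frac{K_{\mathbf{ij}}}{D_{\mathbf i}},\qquad \pi_{\mathbf i}=\frac1{\hat{\mathbf n}}\Big(\frac{D_{\mathbf i}}m\Big)^\lambda .$$
Thus $D_{\mathbf i}/m$ estimates the design density at $X_{\mathbf i}$. When $D_{\mathbf i}=0$, we set $\pi_{\mathbf i}=W_{\mathbf{ij}}=0$ and omit that site from sums weighted by $\pi$. For any family $(g_{\mathbf i})$, write $\bar g_{\mathbf i}=\sum_{\mathbf j}W_{\mathbf{ij}}g_{\mathbf j}$. The leave-one-out criterion is
$$CV_\lambda(h)=\sum_{\mathbf i}\pi_{\mathbf i}\int\big(G_{\mathbf i}(y)-T_h\bar G_{\mathbf i}(y)\big)^2dy .\tag{2.2}$$
It is continuous in $h$. Let $\hat h_2$ be any measurable minimizer over $[0,1]$, and let $\hat q=\hat q(\hat h_2)$.

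*Remark 2.1.* We call $K_1$ *positive definite* if $z(\omega)=\int e^{-\iota\omega\cdot t}K_1(t)\,dt$ is real and nonnegative for all $\omega$, where $\iota^2=-1$. If such a kernel is bounded, then $z$ is integrable, because $\int z(\omega)e^{-\epsilon\|\omega\|^2}d\omega\le(2\pi)^d\sup K_1$ for all $\epsilon>0$. Hence $K_1$ has a continuous version. We use this version, which almost surely changes nothing in (2.1) and (2.2) under the assumptions below. All matrices $(K_1(t_k-t_l))$ are then symmetric and positive semidefinite.

The Gaussian kernel is positive definite. A kernel satisfying hypothesis $H_4$ of [1] never is, since it jumps across the unit sphere.

## 3. Assumptions

The letters $c,C$ denote positive constants whose values may change, and $\|\cdot\|_2$ is the norm of $L^2(dy)$.

### 3.1. General Assumptions

The first three assumptions concern the field.

**(A1)** $X$ is bounded. The densities $f_X$ and $f_{X,Y}$ are continuous, the $f^u$ are uniformly bounded, $f_X(x)>0$, and $f^x(q)>0$.

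**(A2)** $\sup_y|F^u(y)-F^x(y)|\le C\|u-x\|^{b_1}$ for $u$ near $x$, where $0<b_1\le1$ is given.

**(A3)** $f^x$ is Hölder continuous with exponent $\gamma\in(0,1]$ near $q$.

The next three concern the estimate and are in force throughout Section 4 and the Appendix.

**(A4)** $K_1$ is a probability density, bounded away from zero near the origin, and $K_1(t)\le C(1+\|t\|)^{-d-3}$.

**(A5)** $K$ is a bounded symmetric probability density supported in $[-1,1]$.

**(A6)** $h_1$ is deterministic, $m\to\infty$, and $mh_1^{2b_1}\to0$.

The last condition is the part of hypothesis $H_8$ of [1] that concerns $h_1$ alone. It implies
$$h_1^2=o(1/m),\qquad m^{3/2}=o(\hat{\mathbf n}).\tag{3.1}$$

### 3.2. Dependency Conditions

#### 3.2.1. Mixing Condition

Let $\mathcal B(E)$ be the σ-field generated by $(Z_{\mathbf i})_{\mathbf i\in E}$. For some $\theta>2N$ and all disjoint finite sets $E,E'$, we assume
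$$\sup_{A\in\mathcal B(E),\,A'\in\mathcal B(E')}|P(A\cap A')-P(A)P(A')|\le C\min(|E|,|E'|)\operatorname{dist}(E,E')^{-\theta}.\tag{3.2}$$

#### 3.2.2. Local Dependence Condition

As in [1], the joint densities exist and satisfy, uniformly in $\mathbf i\ne\mathbf j$,
$$|f_{X_{\mathbf i},X_{\mathbf j}}-f_X\otimes f_X|\le C,\qquad |f_{Z_{\mathbf i},Z_{\mathbf j}}-f_{X,Y}\otimes f_{X,Y}|\le C.\tag{3.3}$$

We denote by $\mathcal P_\gamma$ the class of fields satisfying (A1)–(A3), (3.2), and (3.3).

## 4. Main Results

Let $V(x)=\alpha(1-\alpha)f_X(x)\int K_1^2$.

**Theorem 4.1.** *Assume (A4)–(A6), and let $\lambda\ge0$ and $0<\gamma\le1$. The convergence*
$$\Big(\frac{f_{X,Y}(x,q)^2\,\hat{\mathbf n}h_1^d}{V(x)}\Big)^{1/2}(\hat q-q)\xrightarrow{\mathcal D}\mathcal N(0,1)\tag{4.1}$$
*holds for every field in $\mathcal P_\gamma$ if and only if $\lambda=1$, $K_1$ is positive definite, and $\gamma>1/2$.*

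The second theorem measures the failure. It involves the following global condition, with $0<b\le1$:
$$\|F^u-F^v\|_2\le C\|u-v\|^b\quad\text{for all }u,v\text{ in the support of }X.\tag{4.2}$$

**Theorem 4.2.** *Assume (A4)–(A6), and suppose that $\lambda\neq1$ or that $K_1$ is not positive definite. Let $\varepsilon_{\mathbf n}$ be positive numbers tending to zero.*

*(i) There is an i.i.d. field in $\mathcal P_1$ for which $P(|\hat q-q|\ge\varepsilon_{\mathbf n})\to1$ along a subsequence. For $u$ near $x$, its density $f_{X,Y}(u,y)$ is infinitely differentiable and does not depend on $u$.*

*(ii) If $\varepsilon_{\mathbf n}+m^{-1/2}=o(h_1^b)$, this field can be chosen to satisfy (4.2).*

*(iii) Conversely, $\hat q-q=O_P(m^{-1/2}+h_1^b)$ for every i.i.d. field in $\mathcal P_1$ satisfying (4.2).*

The proofs rest on five lemmas.

**Lemma 4.3.** *Assume (A1), (A2), (3.2), and (3.3). There are variables $U_{\mathbf n}\xrightarrow{\mathcal D}\mathcal N(0,V(x))$ such that, for every data-dependent bandwidth $h=O_P(m^{-c})$ with $c>0$,*
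$$\big(f^x(q)+o_P(1)\big)\big(\hat q(h)-q\big)=\frac{U_{\mathbf n}}{f_X(x)\sqrt m}-\big(T_hF^x(q)-\alpha\big)+o_P(m^{-1/2}).\tag{4.3}$$

**Lemma 4.4.** *Let $\lambda=1$ and let $K_1$ be positive definite. Put $D=\hat{\mathbf n}^{-1}\sum D_{\mathbf i}$ and $G^*=\sum D_{\mathbf i}G_{\mathbf i}/\sum D_{\mathbf i}$. For every $h_1>0$, every data set with $D>0$, and every bounded interval $J$ of positive length,*
$$\frac{\hat h_2}{|J|+2\hat h_2}\,G^*(J)\le C\Big(\frac{K_1(0)}{D}\Big)^{1/3},\tag{4.4}$$
*where $G^*(J)$ is the mass of $J$ and $C$ depends only on $K$. Under (A1) and (3.3), $\hat h_2=O_P(m^{-1/3})$.*

For the counterexamples, fix a $C^\infty$ distribution function $F_0$ with a positive bounded density, such that $F_0(0)=\alpha$, $F_0''\in L^2$, and $F_0''>0$ on $[-1,1]$. Then
$$T_hF_0(0)-\alpha\ge ch^2,\qquad 0\le h\le1.\tag{4.5}$$
Fix an open ball $B_0$ whose closure does not contain $x$, and a density $p_0\in C_c^\infty(\mathbb R^d)$ equal to a constant $c_0>0$ on $B_0$ and near $x$.

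A *model* $(p,F)$ consists of a design density and a family of conditional distribution functions, and it defines an i.i.d. field. We call it *smooth* if $p-p_0\in C_c^\infty(B_0)$, the function $F^u(y)-F_0(y)$ belongs to $C_c^\infty(B_0\times\mathbb R)$, and all the $f^u$ are positive. In such a model $q=0$.

**Lemma 4.5.** *Under the hypotheses of Theorem 4.2, let $\eta>0$, and let $(p,F)$ be a smooth model equal to $(p_0,F_0)$ for $u$ in an open ball $B\subset B_0$. For all large $\mathbf n$ there is a smooth model $(p_{\mathbf n},F_{\mathbf n})$, equal to $(p,F)$ for $u\notin B$, such that*
$$|p_{\mathbf n}-p|\le\eta,\qquad |f_{\mathbf n}^u-f^u|\le\eta,\qquad P_{(p_{\mathbf n},F_{\mathbf n})}(\hat q\le-\varepsilon_{\mathbf n})\ge1-\eta .$$
*If $\varepsilon_{\mathbf n}+m^{-1/2}=o(h_1^b)$, then $u\mapsto F_{\mathbf n}^u-F^u$ can also be made to satisfy (4.2) with constant $\eta$.*

**Lemma 4.6.** *For any $\lambda\ge0$ and any i.i.d. field satisfying (A1) and (4.2), one has $\hat h_2^2=O_P(m^{-1/2}+h_1^b)$.*

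**Lemma 4.7.** *Let $\lambda=1$ and let $K_1$ be positive definite. There are an i.i.d. field in $\mathcal P_{1/2}$ and $c>0$ such that $T_hF^x(q)-\alpha\ge ch^{3/2}$ for $0\le h\le1$ and $\liminf P(\hat h_2\ge cm^{-1/3})\ge1/2$.*

We also use the following consequence of (A3) and the symmetry of $K$:
$$|T_hF^x(q)-\alpha|\le Ch^{1+\gamma}.\tag{4.6}$$

*Proof of Theorem 4.2.* Take disjoint open balls $B_1',B_2',\dots$ in $B_0$. Start from $(p_0,F_0)$ and put $\hat{\mathbf n}_0=1$. At step $k$, choose a ball $B_k\subset B_k'$ of volume at most $2^{-k}/\hat{\mathbf n}_{k-1}$. Apply Lemma 4.5 to the current model, with $B=B_k$, $\eta=2^{-k}$, and an index $\mathbf n_k$ such that $\hat{\mathbf n}_k>\hat{\mathbf n}_{k-1}$.

The design and conditional densities converge uniformly. The limit model equals $(p_0,F_0)$ near $x$ and belongs to $\mathcal P_1$. In case (ii) it satisfies (4.2), because the Hölder constants are summable.

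The limit differs from the $k$th model only for $u\in\bigcup_{j>k}B_j$. The total variation distance between the two laws of a sample of size $\hat{\mathbf n}_k$ is therefore at most $C2^{-k}$. Under the limit model, it follows that $P(\hat q\le-\varepsilon_{\mathbf n_k})\ge1-C2^{-k}$. This proves (i) and (ii).

Part (iii) follows from Lemmas 4.6 and 4.3, together with (3.1) and (4.6) for $\gamma=1$. □

*Proof of Theorem 4.1.* Suppose the three conditions hold. By Lemma 4.4 and (4.6),
$$T_{\hat h_2}F^x(q)-\alpha=O_P(m^{-(1+\gamma)/3})=o_P(m^{-1/2}),$$
and Lemma 4.3 gives (4.1).

If $\lambda\ne1$ or $K_1$ is not positive definite, apply Theorem 4.2(i) with $\varepsilon_{\mathbf n}=m^{-1/4}$. It gives a field in $\mathcal P_1\subset\mathcal P_\gamma$ for which the left side of (4.1) is not tight.

In the remaining case $\gamma\le1/2$, and the field of Lemma 4.7 belongs to $\mathcal P_\gamma$. By Lemmas 4.3 and 4.4,
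$$\sqrt m\,f_{X,Y}(x,q)(\hat q-q)=U_{\mathbf n}-R_{\mathbf n}+o_P(1),$$
where $0\le R_{\mathbf n}=O_P(1)$ and $\liminf P(R_{\mathbf n}\ge c)\ge1/2$. Since $U_{\mathbf n}$ is tight, $\limsup E\arctan(U_{\mathbf n}-R_{\mathbf n})<\lim E\arctan U_{\mathbf n}=0$. So (4.1) fails. □

*Remark 4.8.* Take $b_1=1$, any $b<1$, and $h_1=\hat{\mathbf n}^{-\nu}$ with $1/(d+2)<\nu<1/(d+2b)$. Consider i.i.d. fields in $\mathcal P_1$ satisfying (4.2). Under the hypotheses of Theorem 4.2, the best exponent of convergence valid for all of them is exactly $\nu b$. A deterministic $h_2=o(m^{-1/2})$ attains the larger exponent $(1-\nu d)/2$ on the same fields, by Lemma 4.3. The loss is thus due to cross-validation alone.

*Remark 4.9.* Trimming does not remove the counterexamples. Suppose $\pi_{\mathbf i}$ is multiplied by $M(X_{\mathbf i})$, where $M$ is fixed, $0\le M\le1$, and $M=1$ on some ball. Place $B_0$ in that ball. The upper bounds on the weights and the limits (A.13) below are unchanged, so parts (i) and (ii) of Theorem 4.2 remain true.

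## 5. Application

In the prediction procedure of [1, Section 5], $Y_{\mathbf i}=\xi_{\mathbf i}$ is a bounded real field and $X_{\mathbf i}$ lists its values on a vicinity of $\mathbf i$. Vicinities overlap, so (3.3) is unavailable. Moreover, $h_1$ and the point $x$ depend on the data. Inequality (4.4) still applies. Let $\hat{\mathbf n}$ now count the sites that are observed together with their vicinity.

**Corollary 5.1.** *Assume (A4) and (A5), with $K_1$ positive definite and $\lambda=1$, and let $\xi$ take its values in a bounded interval $J$. For every data set, every $h_1\in(0,1]$, every $\alpha$, and every $x$ with $\sum K_{\mathbf i}>0$,*
$$|\hat q-\hat q(0)|\le\hat h_2\le C(\hat{\mathbf n}h_1^d)^{-1/3},$$
*where $C$ depends only on $K$, $K_1$, and $J$.*

*Proof.* The first inequality follows from $\widetilde F^x(y-h)\le T_h\widetilde F^x(y)\le\widetilde F^x(y+h)$. The second is trivial for bounded $m$. For large $m$, use (4.4) with $G^*(J)=1$ and the bound $D\ge cm$ given by Lemma A.2(i). □

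The simulations in [1] use a Gaussian $K_1$. For that kernel, weighting the criterion by $D_{\mathbf i}$ is enough to obtain this guarantee, under any dependence.

## Appendix

Put $S_h=I-T_h$ and $k(t)=\int(1-\cos ty)K(y)\,dy$, and define
$$a_0(y)=\mathbb 1\{y\ge0\}-\int_{-\infty}^yK,\qquad a_1(v)=\int_v^\infty a_0,\qquad a_2(v)=\int a_0(y)a_0(y+v)\,dy .$$
The functions $a_1$ and $a_2$ are even and Lipschitz, with supports in $[-1,1]$ and $[-2,2]$. Moreover, $a_1\ge0$, and its Fourier transform is $k(t)/t^2\ge0$.

If $G,H$ are linear combinations of distribution functions, then $S_hG(y)=\int a_0((y-v)/h)\,dG(v)$, and
$$A_h(G,H):=\int G\,S_hH=\iint h\,a_1\Big(\frac{v-v'}h\Big)dG(v)\,dH(v'),\qquad \|S_hG\|_2^2=\iint h\,a_2\Big(\frac{v-v'}h\Big)dG(v)\,dG(v').\tag{A.1}$$
Thus $A_h$ is symmetric and positive semidefinite, and $0\le A_h(G,H)\le a_1(0)h$ for distribution functions. When the derivatives exist in $L^2$, Young's inequality and Taylor's formula give
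$$A_h(G,G)\le Ch^2\|G'\|_2^2,\qquad\|S_hG\|_2\le Ch^2\|G''\|_2 .\tag{A.2}$$

Expanding the square in (2.2), we get
$$\Delta(h):=CV_\lambda(h)-CV_\lambda(0)=\sum_{\mathbf i}\pi_{\mathbf i}\big\{2A_h(G_{\mathbf i}-\bar G_{\mathbf i},\bar G_{\mathbf i})+\|S_h\bar G_{\mathbf i}\|_2^2\big\}.\tag{A.3}$$
Note that $\Delta(\hat h_2)\le0$. We write $\Delta^0(h)$ for the last expression with each $G_{\mathbf i}$ replaced by $F_{\mathbf i}=F^{X_{\mathbf i}}$.

The first auxiliary lemma is a form of the Gagliardo–Nirenberg inequality.

**Lemma A.1.** *For every distribution function $G$, bounded interval $J$, and $h>0$,*
$$\|S_hG\|_2^2\ge ch^4\Big(\frac{G(J)}{|J|+2h}\Big)^3 .$$

*Proof.* Let $c_K=\int a_1$. The function $g(y)=(c_Kh)^{-1}\int a_1((y-v)/h)\,dG(v)$ is a Lipschitz probability density. It satisfies $\sup g\ge G(J)/(|J|+2h)$ and $g'=-S_hG/(c_Kh^2)$ almost everywhere. Finally, $\sup g^{3/2}\le\frac32\int\sqrt g\,|g'|\le\frac32\|g'\|_2$. □

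**Lemma A.2.** *Let the $X_{\mathbf i}$ lie in a fixed bounded set, let $h_1\le1$, and let $m$ be large enough. Put $D_{\mathbf i}^+=1+D_{\mathbf i}$.*

*(i) At least three quarters of the sites satisfy $D_{\mathbf i}\ge cm$.*

*(ii) If the $X_{\mathbf i}$ are i.i.d. with a bounded density, then for each $r\ge0$,*
$$E(D_{\mathbf i}^+/m)^r\le C,\qquad E\big\{(D_{\mathbf i}^+/m)^r/D_{\mathbf i}^+\big\}\le C/m .$$

*(iii) If in addition (4.2) holds, then $E\sum\pi_{\mathbf i}\|F_{\mathbf i}-\bar F_{\mathbf i}\|_2^2\le C(h_1^{2b}+1/m)$.*

*The constants depend on the design only through its support and the bound on its density.*

*Proof.* Cover the set by $M_0\le Ch_1^{-d}$ disjoint cubes, so small that $K_{\mathbf{ij}}\ge c$ whenever two distinct sites have their covariates in one cube. Then $D_{\mathbf i}\ge cN_{\mathbf i}$, where $N_{\mathbf i}$ counts the other points in the cube of $X_{\mathbf i}$. The cubes with fewer than $\hat{\mathbf n}/(4M_0)$ points contain at most $\hat{\mathbf n}/4$ points in all. This gives (i).

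Given $X_{\mathbf i}$, the variable $D_{\mathbf i}$ is a sum of bounded nonnegative independent terms with total mean at most $Cm$. So $Ee^{D_{\mathbf i}/m}\le C$, which gives the first bound in (ii). Given that $X_{\mathbf i}$ lies in a cube of probability $\rho$, the binomial law gives $E(1+N_{\mathbf i})^{-1}\le1/(\hat{\mathbf n}\rho)$. Summing over the cubes yields $E(1/D_{\mathbf i}^+)\le C/m$. The second bound follows from
$$(D_{\mathbf i}^+/m)^r/D_{\mathbf i}^+\le1/D_{\mathbf i}^++(D_{\mathbf i}^+/m)^r/m .$$

For (iii), convexity and the boundedness of $X$ give, when $D_{\mathbf i}>0$,
$$\|F_{\mathbf i}-\bar F_{\mathbf i}\|_2^2\le \frac{C}{D_{\mathbf i}^+}\Big(1+\sum_{\mathbf j}K_{\mathbf{ij}}\|X_{\mathbf i}-X_{\mathbf j}\|^{2b}\Big).$$
The variable $D_{\mathbf i}^+-K_{\mathbf{ij}}$ is within a constant factor of $D_{\mathbf i}^+$ and does not involve $X_{\mathbf j}$. Also, $E(K_{\mathbf{ij}}\|X_{\mathbf i}-X_{\mathbf j}\|^{2b}\mid X_{\mathbf i})\le Ch_1^{d+2b}$ by (A4). Now apply (ii) with $r=\lambda$. □

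**Lemma A.3.** *Consider an i.i.d. field for which $X$, $f_X$, and the $f^u$ are uniformly bounded. Put $\kappa=\sum_{\mathbf i,\mathbf j}\pi_{\mathbf i}W_{\mathbf{ij}}^2$ and $\psi=2a_1(0)-a_2(0)=\int|a_0|(1-|a_0|)>0$. Let $m'=\hat{\mathbf n}$ if $\lambda=1$ and $K_1$ is even, and $m'=m$ otherwise. For $0<t\le1$,*
$$E\sup_{h\le t}|\Delta(h)-\Delta^0(h)+\psi\kappa h|\le C\Big(\frac{t^{3/2}}m+\frac t{\sqrt{\hat{\mathbf n}m}}+\frac{t^2}{\sqrt{m'}}\Big),\tag{A.4}$$
$$E\sup_{h\le t}|\Delta(h)-\Delta^0(h)|\le C\Big(\frac tm+\frac{t^2}{\sqrt m}\Big).\tag{A.5}$$
*The constants depend on the field only through the three bounds.*

*Proof.* We have $\sum_{\mathbf j}W_{\mathbf{ij}}^2\le C/D_{\mathbf i}^+$. With $\pi_{\mathbf j}'=\sum_{\mathbf i}\pi_{\mathbf i}W_{\mathbf{ij}}$, Lemma A.2(ii) gives
$$E\kappa\le\frac Cm,\qquad E\sum\pi_{\mathbf i}^2\le\frac C{\hat{\mathbf n}},\qquad E\sum\pi_{\mathbf i}^2W_{\mathbf{ij}}^2\le\frac C{\hat{\mathbf n}m},\qquad E\sum\pi_{\mathbf j}'^2\le\frac C{m'} .\tag{A.6}$$
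In general, the last bound follows from the third by the Cauchy–Schwarz inequality. When $\lambda=1$ and $K_1$ is even, it follows from $\pi'=\pi$.

Let $\phi$ be bounded, even, and supported in $[-2,2]$, and put $\Phi(G,H)=\iint\phi((v-v')/h)\,dG(v)\,dH(v')$. Condition on the covariates and set $e_{\mathbf j}=G_{\mathbf j}-F_{\mathbf j}$. For every distribution function $G$ we have $|\Phi(G,F_{\mathbf j})|\le Ch$. Hence $\Phi(e_{\mathbf j},e_{\mathbf j})=\phi(0)+O(h)$. The variables $\Phi(e_{\mathbf j},e_{\mathbf l})$, indexed by unordered pairs $\mathbf j\ne\mathbf l$, are orthogonal, with second moments at most $Ch$.

Expand $\sum\pi_{\mathbf i}\Phi(G_{\mathbf i},\bar G_{\mathbf i})$ and $\sum\pi_{\mathbf i}\Phi(\bar G_{\mathbf i},\bar G_{\mathbf i})$ in the $e_{\mathbf j}$. There are three kinds of random terms.

- The linear terms have the form $\sum_{\mathbf j}\Phi(e_{\mathbf j},H_{\mathbf j})$, where $H_{\mathbf j}$ is a nonnegative combination of the $F_{\mathbf l}$ with mass at most $\pi_{\mathbf j}+2\pi'_{\mathbf j}$. Their conditional second moments are at most $Ch^2\sum(\pi_{\mathbf j}^2+\pi_{\mathbf j}'^2)$.
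- The sum $\sum\pi_{\mathbf i}W_{\mathbf{ij}}\Phi(e_{\mathbf i},e_{\mathbf j})$ has no diagonal terms. Its conditional second moment is at most $C\sum\pi_{\mathbf i}^2W_{\mathbf{ij}}^2$.
- Each $\Phi(\bar e_{\mathbf i},\bar e_{\mathbf i})$ differs from $\phi(0)\sum_{\mathbf j}W_{\mathbf{ij}}^2$ by at most $C\sqrt h\sum_{\mathbf j}W_{\mathbf{ij}}^2$ in conditional $L^1$ norm.

By (A.6), the two sums equal $\sum\pi_{\mathbf i}\Phi(F_{\mathbf i},\bar F_{\mathbf i})$ and $\sum\pi_{\mathbf i}\Phi(\bar F_{\mathbf i},\bar F_{\mathbf i})+\phi(0)\kappa$, respectively, up to errors of $L^1$ norm at most
$$C\big(\sqrt h/m+(\hat{\mathbf n}m)^{-1/2}+h/\sqrt{m'}\big).$$
Apply this to $\phi_r(v)=a_r(v)-va_r'(v)$, $r=1,2$, with $a_r'=0$ where the derivative does not exist. Since $h\,a_r(v/h)=\int_0^h\phi_r(v/h')\,dh'$, integration over the bandwidth gives (A.4). Then (A.5) follows from $E\kappa\le C/m$. □

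*Proof of Lemma 4.3.* Write $v=h_1^d$. Since $\theta>2N$,
$$\sum_{\mathbf j\ne\mathbf 0}\min(s^2,\|\mathbf j\|^{-\theta})\le Cs^{2-2N/\theta}=o(s)\qquad(s\to0).\tag{A.7}$$
Let $L_{\mathbf i}$ be $K_{\mathbf i}(\alpha-G_{\mathbf i}(q))$ minus its mean, and let $U_{\mathbf n}=m^{-1/2}\sum L_{\mathbf i}$. By (A1), (A2), (A4), and (3.3),
$$|L_{\mathbf i}|\le C,\qquad E|L_{\mathbf i}|\le Cv,\qquad EL_{\mathbf i}^2\sim vV(x),\qquad E|L_{\mathbf i}L_{\mathbf j}|\le Cv^2\quad(\mathbf i\ne\mathbf j).$$

For $t$ in a compact set, put $\varphi(t)=Ee^{\iota tU_{\mathbf n}}$ and $w_{\mathbf j}=e^{\iota tL_{\mathbf j}/\sqrt m}$. Fix $\mathbf i$ and order the other sites by nondecreasing distance from $\mathbf i$. Then
$$\prod_{\mathbf j\ne\mathbf i}w_{\mathbf j}-1=\sum_{\mathbf j\ne\mathbf i}(w_{\mathbf j}-1)\prod_{\mathbf l\succ\mathbf j}w_{\mathbf l}.$$
The covariance of the $\mathbf j$th term with $L_{\mathbf i}w_{\mathbf i}$ is at most $Cm^{-1/2}\min(v^2,\|\mathbf i-\mathbf j\|^{-\theta})$ in modulus. This follows from the moment bounds, and from (3.2) with the covariance inequality for bounded variables. By (A.7), uniformly in $\mathbf i$,
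$$EL_{\mathbf i}e^{\iota tU_{\mathbf n}}=E(L_{\mathbf i}w_{\mathbf i})\,E\prod_{\mathbf j\ne\mathbf i}w_{\mathbf j}+o\Big(\frac v{\sqrt m}\Big)=\frac v{\sqrt m}\big(\iota tV(x)\varphi(t)+o(1)\big).$$
Thus $\varphi'(t)=-tV(x)\varphi(t)+o(1)$ locally uniformly, and $U_{\mathbf n}\xrightarrow{\mathcal D}\mathcal N(0,V(x))$.

We may suppose $c\le1/2$. Put $\rho=m^{-c/2}$, $g(y)=m^{-1}\sum K_{\mathbf i}G_{\mathbf i}(y)$, $\hat f=m^{-1}\sum K_{\mathbf i}$, and $\nu=\sqrt m(g-Eg)$. By (3.2), (3.3), and (A.7), we have $m\operatorname{var}\hat f\le C$. Likewise, taking $s=v|J|$, the increment of $\nu$ over an interval $J$ with $|J|\le1$ satisfies $E\nu(J)^2\le C|J|$.

Bisect $[q-2\rho,q+2\rho]$ repeatedly until the mesh is at most $1/m$. At each of the $O(\log m)$ levels,
$$E\max_J|\nu(J)|\le\Big(\sum_JE\nu(J)^2\Big)^{1/2}\le C\sqrt\rho .$$
Inside an interval $J$ of the last level, the monotonicity of $g$ bounds the increments of $\nu$ by $|\nu(J)|+Cm^{-1/2}$. Therefore $\sup_{|y-q|\le2\rho}|\nu(y)-\nu(q)|=o_P(1)$.

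Moreover, $E\hat f\to f_X(x)$, and $E(g(y)-F^x(y)\hat f)=O(h_1^{b_1})=o(m^{-1/2})$ uniformly in $y$. Since $\widetilde F^x=g/\hat f$, we obtain
$$\widetilde F^x(y)=F^x(y)-\frac{U_{\mathbf n}}{f_X(x)\sqrt m}+o_P(m^{-1/2})\quad\text{uniformly for }|y-q|\le2\rho .$$

As $h=o_P(\rho)$, the same relation holds between $T_h\widetilde F^x$ and $T_hF^x$ on $[q-\rho,q+\rho]$. Evaluating it at the endpoints shows that $\hat q(h)$ lies inside this interval with probability tending to one. Since $T_hF^x$ is continuous,
$$T_hF^x(\hat q(h))=\alpha+\frac{U_{\mathbf n}}{f_X(x)\sqrt m}+o_P(m^{-1/2}).$$
On this interval, $(T_hF^x)'=f^x(q)+o_P(1)$ uniformly. The mean value theorem gives (4.3). □

*Proof of Lemma 4.4.* The matrix $(K_{\mathbf{ij}})$ is symmetric, so the sites with $D_{\mathbf i}=0$ play no role and may be discarded. Put $k_0=K_1(0)$ and
$$\mathbf L=\operatorname{diag}(D_{\mathbf i})-(K_{\mathbf{ij}}),\qquad\mathbf E=\operatorname{diag}(D_{\mathbf i}+k_0).$$
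The graph Laplacian $\mathbf L$ is positive semidefinite. So is $\mathbf E-\mathbf L=\big(K_1((X_{\mathbf i}-X_{\mathbf j})/h_1)\big)$, by Remark 2.1. Hence $\mathbf E^{-1/2}\mathbf L\mathbf E^{-1/2}$ has its spectrum in $[0,1]$, and $\mathbf L-\mathbf L\mathbf E^{-1}\mathbf L$ is positive semidefinite.

Its product with the Gram matrix $(A_h(G_{\mathbf i},G_{\mathbf j}))$ therefore has nonnegative trace. With $R_{\mathbf i}=G_{\mathbf i}-\bar G_{\mathbf i}$, we have $(\mathbf LG)_{\mathbf i}=D_{\mathbf i}R_{\mathbf i}$, so this reads
$$\sum D_{\mathbf i}A_h(R_{\mathbf i},G_{\mathbf i})\ge\sum\frac{D_{\mathbf i}^2}{D_{\mathbf i}+k_0}A_h(R_{\mathbf i},R_{\mathbf i}).$$
Subtract $\sum D_{\mathbf i}A_h(R_{\mathbf i},R_{\mathbf i})$ from both sides and use $A_h(R_{\mathbf i},R_{\mathbf i})\le2a_1(0)h$. This gives
$$\sum D_{\mathbf i}A_h(R_{\mathbf i},\bar G_{\mathbf i})\ge-2a_1(0)k_0\hat{\mathbf n}h .\tag{A.8}$$

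By symmetry, $\sum D_{\mathbf i}\bar G_{\mathbf i}=\sum D_{\mathbf i}G_{\mathbf i}$. Convexity, (A.3), and (A.8) now yield
$$m\Delta(h)\ge D\|S_hG^*\|_2^2-4a_1(0)k_0h .$$
Since $\Delta(\hat h_2)\le0$, Lemma A.1 gives (4.4).

Under (A1) and (3.3), the pairs $(X_{\mathbf i},X_{\mathbf j})$ have uniformly bounded densities and bounded support, so $ED\le Cm$. Let $J=[-R,R]$. With probability at least $1-2P(|Y|>R)$, at least half of the responses lie in $J$. On this event, Lemma A.2(i) gives $D\,G^*(J)\ge cm$, and (4.4) gives $\hat h_2\le C(R+1)D^{2/3}/m$. As $R$ is arbitrary, $\hat h_2=O_P(m^{-1/3})$. □

*Proof of Lemma 4.5.* We proceed in four steps.

*Step 1: a pattern that the covariate smoother distorts.* Let $u_0$ be the center of $B$. Take a nonzero $\zeta\in C_c^\infty(B)$, symmetric about $u_0$, with $0\le\zeta\le1$. For $\omega\ne0$ and functions of period $2\pi$ in a variable $\tau$, put
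$$\mathcal Kg(\tau)=\int K_1(t)\,g(\tau-\omega\cdot t)\,dt ,$$
and write $\langle\cdot\rangle$ for the mean over a period. Note that $\mathcal Ke^{\iota\tau}=z(\omega)e^{\iota\tau}$.

Given $\sigma\in[0,1/2]$ and real $\beta,\vartheta$, put $s_\vartheta(\tau)=\sin(\tau+\vartheta)$ and
$$\mathsf p(u,\tau)=p(u)\big(1+\sigma\zeta(u)s_0(\tau)\big),\qquad \mathsf g(u,\tau)=\zeta(u)\big(\beta+s_\vartheta(\tau)\big),\qquad\bar{\mathsf g}=\frac{\mathcal K(\mathsf{pg})}{\mathcal K\mathsf p},$$
with $\bar{\mathsf g}=0$ for $u\notin B$. We claim that the parameters can be chosen so that $\sigma c_0\le\eta$ and
$$Q:=\int_B\big\langle\mathsf p\,(\mathcal K\mathsf p)^\lambda(\mathsf g-\bar{\mathsf g})\,\bar{\mathsf g}\big\rangle\,du<0 .\tag{A.9}$$

The quantity $Q$ is affine in $\beta$, with slope
$$\int_B\zeta^2\big\langle\mathsf p(\mathcal K\mathsf p)^\lambda s_\vartheta-\mathsf p(\mathcal K\mathsf p)^{\lambda-1}\mathcal K(\mathsf ps_\vartheta)\big\rangle\,du .$$
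Expanding in $\sigma$, and using $p=c_0$ on $B$, we find that this slope equals
$$\sigma c_0^{1+\lambda}\big\langle\lambda s_\vartheta\mathcal Ks_0-s_0\mathcal Ks_\vartheta-(\lambda-1)\mathcal Ks_0\,\mathcal Ks_\vartheta\big\rangle\int\zeta^3+O(\sigma^2).$$
The mean in this expression is $\frac12\operatorname{Re}(e^{-\iota\vartheta}\Lambda(\omega))$, where
$$\Lambda=\lambda z-z^*-(\lambda-1)|z|^2\tag{A.10}$$
and $z^*$ is the complex conjugate of $z$.

Suppose $\Lambda(\omega)\ne0$ for some $\omega$, which is then necessarily nonzero. The slope is nonzero for a suitable $\vartheta$ and all small $\sigma>0$, and a suitable $\beta$ gives (A.9).

Suppose instead that $\Lambda\equiv0$. Since $\operatorname{Im}\Lambda=(\lambda+1)\operatorname{Im}z$, the function $z$ is real, and $(\lambda-1)z(1-z)\equiv0$. Now $z$ is continuous, $z(0)=1$, and $z$ vanishes at infinity, so $\lambda=1$. By hypothesis, $z(\omega)<0$ for some $\omega$. Taking $\sigma=\beta=0$ gives $Q=\frac12c_0^2z(1-z)\int\zeta^2<0$. This proves the claim.

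*Step 2: the perturbed model.* Put $\epsilon=\varepsilon_{\mathbf n}+m^{-1/2}$. Let $r\to\infty$ so slowly that $r^3\epsilon\to0$ and, if $\epsilon=o(h_1^b)$, also $r^2\epsilon=o(h_1^b)$. Set $w=\sqrt{r\epsilon}$ and $\delta=r^2\epsilon$. Then
$$\epsilon=o(w^2),\qquad w^2=o(\delta),\qquad\delta=o(w),\qquad w\to0.\tag{A.11}$$
Take $\chi\in C_c^\infty(-1,1)$ with $\int\chi^2=2$, and put $\Psi(y)=\chi(y)\sin(y/w)$. With $\tau_{\mathbf n}(u)=\omega\cdot(u-u_0)/h_1$, define
$$p_{\mathbf n}(u)=\mathsf p(u,\tau_{\mathbf n}(u)),\qquad g_{\mathbf n}(u)=\mathsf g(u,\tau_{\mathbf n}(u)),\qquad F_{\mathbf n}^u=F^u+\delta g_{\mathbf n}(u)\Psi .$$

The function $p_{\mathbf n}-p$ is odd about $u_0$ and bounded by $\sigma c_0$, so $p_{\mathbf n}$ is a density. The conditional densities change by $O(\delta/w)=o(1)$, and only on $B\times[-1,1]$. Hence the model is smooth for large $\mathbf n$. Since $|g_{\mathbf n}(u)-g_{\mathbf n}(v)|\le C\min(1,\|u-v\|/h_1)$, the perturbation satisfies (4.2) with constant $C\delta h_1^{-b}$. This tends to zero when $\epsilon=o(h_1^b)$.

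*Step 3: the limit of the criterion.* We now work under $(p_{\mathbf n},F_{\mathbf n})$, so that $F_{\mathbf i}=F_{\mathbf n}^{X_{\mathbf i}}$. Put $g_{\mathbf i}=g_{\mathbf n}(X_{\mathbf i})$. Since $K$ is symmetric, $\|S_{sw}\Psi-k(s)\Psi\|_2=O(w)$ uniformly for $s\in[0,1]$. Also $\|\Psi\|_2\to1$.

By (A.2), the unperturbed functions satisfy $\|S_{sw}F^u\|_2\le Cw^2=o(\delta)$. Thus, uniformly in $s$ and in the sites with $D_{\mathbf i}>0$,
$$\|S_{sw}\bar F_{\mathbf i}-\delta k(s)\bar g_{\mathbf i}\Psi\|_2=o(\delta).$$
Lemma A.2(iii), applied to the unperturbed family with $b=1$, and (3.1) give
$$E\sum\pi_{\mathbf i}\|F_{\mathbf i}-\bar F_{\mathbf i}-\delta(g_{\mathbf i}-\bar g_{\mathbf i})\Psi\|_2^2\le C/m=o(\delta^2).$$
Moreover, $\sum\pi_{\mathbf i}=O_P(1)$, and the right side of (A.5) is $o(\delta^2)$ at $t=w$. Therefore, uniformly for $s\in[0,1]$,
$$\delta^{-2}\Delta(sw)=2k(s)\sum\pi_{\mathbf i}(g_{\mathbf i}-\bar g_{\mathbf i})\bar g_{\mathbf i}+k(s)^2\sum\pi_{\mathbf i}\bar g_{\mathbf i}^2+o_P(1).\tag{A.12}$$

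We next show that
$$\sum\pi_{\mathbf i}(g_{\mathbf i}-\bar g_{\mathbf i})\bar g_{\mathbf i}\xrightarrow{P}Q,\qquad\sum\pi_{\mathbf i}\bar g_{\mathbf i}^2\xrightarrow{P}Q':=\int_B\langle\mathsf p(\mathcal K\mathsf p)^\lambda\bar{\mathsf g}^2\rangle\,du.\tag{A.13}$$
Condition on $X_{\mathbf i}=u$ with $p(u)>0$. The variables $D_{\mathbf i}/m$ and $m^{-1}\sum_{\mathbf j}K_{\mathbf{ij}}g_{\mathbf j}$ have variances $O(1/m)$. Their means differ by $o(1)$ from $\mathcal K\mathsf p$ and $\mathcal K(\mathsf{pg})$, evaluated at $(u,\tau_{\mathbf n}(u))$. Furthermore, $\mathcal K\mathsf p\ge p(u)/2$, the $\bar g_{\mathbf i}$ are bounded, and $D_{\mathbf i}/m$ has bounded moments of every order.

By dominated convergence, we may therefore replace $D_{\mathbf i}/m$ and $\bar g_{\mathbf i}$ in both sums by the values of $\mathcal K\mathsf p$ and $\bar{\mathsf g}$ at $(X_{\mathbf i},\tau_{\mathbf n}(X_{\mathbf i}))$, with an error $o(1)$ in $L^1$. Each sum becomes an average of bounded i.i.d. variables. Its mean has the form $\int H(u,\tau_{\mathbf n}(u))\,du$, where $H$ is continuous, compactly supported in $u$, and periodic in $\tau$. By trigonometric approximation and the Riemann–Lebesgue lemma, this mean tends to $\int\langle H\rangle\,du$. This proves (A.13).

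The function $2k(s)Q+k(s)^2Q'$ is continuous, vanishes at $0$, and is negative for small $s>0$. Choose $s_*>0$ such that its minimum over $[0,s_*]$ exceeds its minimum over $[0,1]$. By (A.12) and (A.13), $P(\hat h_2\ge s_*w)\to1$.

*Step 4: the quantile.* We have $m^{-1}\sum K_{\mathbf i}\to c_0$ in probability. Given the covariates, symmetrization and Doob's maximal inequality yield
$$E\sup_y\Big|\sum K_{\mathbf i}(G_{\mathbf i}-F_{\mathbf i})(y)\Big|\le C\Big(\sum K_{\mathbf i}^2\Big)^{1/2}.$$
Also, $F_{\mathbf i}=F_0$ unless $X_{\mathbf i}\in B_0$, and in that case $K_{\mathbf i}\le Ch_1^{d+3}$. Hence $\sup_y|\widetilde F^x-F_0|=O_P(m^{-1/2})$. By (4.5),
$$T_{\hat h_2}\widetilde F^x(-\varepsilon_{\mathbf n})\ge\alpha+c\hat h_2^2-C\varepsilon_{\mathbf n}-O_P(m^{-1/2}).$$
By Step 3 and (A.11), the right side exceeds $\alpha$ with probability tending to one. On that event $\hat q\le-\varepsilon_{\mathbf n}$. □

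*Proof of Lemma 4.6.* At $t=\min(1,2^jm^{-1/4})$, $j\ge0$, the right side of (A.5) is at most $C4^j/m$. Dividing by $8^j$ and summing over $j$ gives
$$\sup_{h\le1}\frac{|\Delta(h)-\Delta^0(h)|}{m^{-1}+h^3m^{-1/4}}=O_P(1).$$
By the Cauchy–Schwarz inequality,
$$\Delta^0(h)\ge\tfrac12\sum\pi_{\mathbf i}\|S_h\bar F_{\mathbf i}\|_2^2-2\sum\pi_{\mathbf i}\|F_{\mathbf i}-\bar F_{\mathbf i}\|_2^2 .$$

Condition (4.2) gives $\|F^u-F^x\|_2\le C$ on the support of $X$. Averaging over $[R,2R]$ shows that $F^u(2R)\ge F^x(R)-CR^{-1/2}$, and the left tail is treated in the same way. So one bounded interval has mass at least $1/2$ under every $F^u$. Lemma A.1 then gives $\|S_h\bar F_{\mathbf i}\|_2^2\ge ch^4$ whenever $h\le1$ and $D_{\mathbf i}>0$.

By Lemma A.2(i), $\sum\pi_{\mathbf i}\ge c$. With Lemma A.2(iii), we conclude that
$$0\ge\Delta(\hat h_2)\ge c\hat h_2^4-O_P(1)\big(h_1^{2b}+m^{-1}+\hat h_2^3m^{-1/4}\big),$$
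which proves the lemma. □

*Proof of Lemma 4.7.* Take the design density $p_0$ and
$$F^u(y)=F_0(y)+\eta\,\zeta(u,y)\big(\|u-x\|^2+y^2\big)^{3/4},$$
where $\zeta\in C_c^\infty(\mathbb R^{d+1})$ equals $1$ on $\{x\}\times[-1,1]$. The perturbation has a $1/2$-Hölder gradient. For small $\eta>0$ we therefore obtain a field in $\mathcal P_{1/2}$ with $q=0$. By (4.5), $T_hF^x(0)-\alpha\ge ch^{3/2}$ for $h\le1$.

The second derivatives of the perturbation are $O((\|u-x\|^2+y^2)^{-1/4})$. They belong to $L^2(\mathbb R^{d+1})$, since $d\ge1$.

The matrix $\pi_{\mathbf i}W_{\mathbf{ij}}=K_{\mathbf{ij}}/(\hat{\mathbf n}m)$ is symmetric. By convexity and (A.2),
$$\sum\pi_{\mathbf i}\|S_h\bar F_{\mathbf i}\|_2^2\le\Gamma h^4,\qquad\text{where }\Gamma=C\sum\pi_{\mathbf j}\|F_{\mathbf j}''\|_2^2\text{ and }E\Gamma\le C.$$

Put $\mathcal E_h=\sum\pi_{\mathbf i}W_{\mathbf{ij}}A_h(F_{\mathbf i}-F_{\mathbf j},F_{\mathbf i}-F_{\mathbf j})$. Symmetry and convexity give, respectively,
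$$\sum\pi_{\mathbf i}A_h(F_{\mathbf i}-\bar F_{\mathbf i},F_{\mathbf i})=\tfrac12\mathcal E_h,\qquad0\le\sum\pi_{\mathbf i}A_h(F_{\mathbf i}-\bar F_{\mathbf i},F_{\mathbf i}-\bar F_{\mathbf i})\le\mathcal E_h .$$
So the cross term in $\Delta^0(h)$ is at most $\mathcal E_h$ in absolute value. By (A.2),
$$E\sup_{h>0}h^{-2}\mathcal E_h\le C\iint K_1(t)\|f^u-f^{u-h_1t}\|_2^2\,du\,dt\le Ch_1^2=o(1/m).$$

The variables $\sum_{\mathbf j}K_{\mathbf{ij}}^2/D_{\mathbf i}$, set to zero when $D_{\mathbf i}=0$, are bounded and identically distributed, and they tend to $\int K_1^2$ in probability. Their average is $m\kappa$, so $m\kappa\to\int K_1^2$ in probability.

By (3.1), the right side of (A.4) is $o(m^{-4/3})$ at $t=m^{-1/3}$. With $c_1=\psi\int K_1^2$, we obtain, uniformly for $s\in[0,1]$,
$$-c_1s+o_P(1)\le m^{4/3}\Delta(sm^{-1/3})\le-c_1s+\Gamma s^4+o_P(1).$$
By Markov's inequality, there is $s_1\in(0,1]$ such that $P(\Gamma s_1^3\le c_1/2)\ge1/2$ for all large $\mathbf n$. On this event, the value at $s_1$ is at most $-c_1s_1/2+o_P(1)$, whereas the values on $[0,s_1/4]$ are at least $-c_1s_1/4+o_P(1)$. Hence $\liminf P(\hat h_2\ge s_1m^{-1/3}/4)\ge1/2$. □
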